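# Certifying Convergence Rates of MCMC Algorithms for Student-$t$ Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when a valid and informative bound on the convergence rate of data augmentation for Student-$t$ regression can be computed in polynomial time. The response is univariate, the prior is the usual improper one, and there are $n$ observations, $p$ covariates and $\nu$ degrees of freedom. First, for $\nu>1$, we give a polynomial-time algorithm whose output bounds the rate for every dataset. For standard normal covariates and Student-$t$ errors, the output is within a prescribed tolerance of the rate with high probability if $p^k\log p=o(n)$. Here $k$ depends only on $\nu$, and $k=2$ for $\nu\ge4$. Second, assuming the planted sparse vector conjecture, we show that the exponent $2$ cannot be lowered. If $p=o(n)$ and $n\le p^{2-\omega}$ for a fixed $\omega>0$, then no valid polynomial-time method certifies a spectral gap above $e^{-cn}$ for such data, although for $\nu>1$ the gap tends to $\nu/(\nu+3)$. The barrier also applies to the trace-class collapsed sampler. Finally, we give low-degree evidence that larger exponents are needed when $\nu<2$.

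## 1 Introduction

Posterior distributions for Student-$t$ regression are usually explored by data augmentation. They can have several modes, so a run that looks stable need not have converged. One would therefore like to compute, from the observed data, a number that is guaranteed to bound the convergence rate.

Conditions for geometric ergodicity were given by Roy and Hobert (2010), Hobert et al. (2018) and Hamura (2024). Drift and minorization turn such results into numerical bounds (Rosenthal, 1995), which can be very conservative (Qin and Hobert, 2021). Sharper bounds can be estimated by simulation when the Markov operator is trace-class (Qin et al., 2019).

Hamura (2026) showed that the standard operator for this model is not trace-class, whereas a collapsed one can be. That paper estimated the rate of the collapsed sampler in an example with $p=3$ and noted that its closed-form constants can be too large for practical use. It leaves open whether any method remains valid, informative and computationally feasible as $p$ grows.

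In this paper, we locate the boundary for standard normal covariates and $\nu\ge4$. The sampler is fast as soon as $n/p\to\infty$. This can be certified in polynomial time when $n$ is slightly larger than $p^2$. Under the planted sparse vector conjecture, it cannot be certified when $n\le p^{2-\omega}$. The negative result covers all valid polynomial-time methods, whether analytic or based on simulation.

Bhatnagar et al. (2011) proved worst-case hardness of convergence diagnosis for chains specified by circuits. Our barrier concerns a standard sampler and typical data from its own model. Chen and d'Orsi (2022) found a threshold at $n\approx p^2$ for certifying that a design is well spread, and our reduction starts from the same kind of planted problem. The use of a moment test follows the idea of testable learning (Rubinfeld and Vasilyan, 2023). The rate that we certify is the fraction of missing information, whose connection with Gibbs sampling is classical (Liu et al., 1994; Sahu and Roberts, 1999).

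In Section 2, we describe the problem. In Section 3, we construct the certificate. In Section 4, we prove the barrier and discuss heavier tails.

## 2 The Certification Problem

### 2.1 The model and conditional distributions

Fix $\nu>0$ and write $\nu_1=\nu+1$. The model is $y_i=x_i^\top\beta+\sigma\varepsilon_i$, $i=1,\dots,n$, where $x_i\in\mathbb R^p$ and the errors are independent with density $f(e)\propto(1+e^2)^{-\nu_1/2}$. The prior is $d\beta\,d\sigma/\sigma$. After rescaling $\sigma$, this is the model in Section 3 of Hamura (2026) with $a=\nu/2$. Put $e_i=(y_i-x_i^\top\beta)/\sigma$.

**Algorithm 2.1.** One iteration has two steps.

- Draw $u_i\sim\mathrm{Ga}(\nu_1/2,(1+e_i^2)/2)$ independently.
- Compute the weighted least squares estimate $\beta_u$ and its weighted residual sum of squares $S_u$. Draw $\sigma^2\sim\mathrm{IG}((n-p)/2,S_u/2)$ and then $\beta\sim\mathrm N(\beta_u,\sigma^2(\sum_iu_ix_ix_i^\top)^{-1})$.

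Let $\pi$ be the posterior and $K$ the Markov operator, which is self-adjoint and positive. Let $\lambda$ be its norm on mean-zero functions in $L^2(\pi)$, so that $1-\lambda$ is the spectral gap. Let $\lambda_c$ be the corresponding norm for the collapsed sampler, which alternates draws of $u\mid\beta$ and $\beta\mid u$. Then $\lambda_c\le\lambda$ (Liu et al., 1994). We set both rates to $1$ if the posterior is improper.

Given reference values $\hat\beta$ and $\hat\sigma$, put $r=(y-X\hat\beta)/\hat\sigma$. We use the coordinates
$$z=(\theta,\tau)=((\beta-\hat\beta)/\sigma,\ \hat\sigma/\sigma),\qquad e_i=\tau r_i-x_i^\top\theta .$$
The densities of $z$ and of $z\mid u$ are proportional to $e^{-U}$ and $e^{-Q_u}$, where
$$U(z)=-(n-p-1)\log\tau+\frac{\nu_1}2\sum_i\log(1+e_i^2),\qquad Q_u(z)=-(n-p-1)\log\tau+\frac12\sum_iu_ie_i^2 .$$
We always have $n>p+1$, so $Q_u$ is convex.

We will verify propriety through the following condition:
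$$\#\{i:e_i\ne0\}>n/\nu_1\quad\text{for every }(\theta,\tau)\ne0\text{ with }\tau\ge0.\tag{2.1}$$
By compactness of the unit sphere, (2.1) gives $e^{-U}\le C\tau^{n-p-1}(1+\|z\|)^{-n-c}$ for some data-dependent $C,c>0$. Hence the posterior is proper and $\log\tau$ has finite variance.

### 2.2 Certificates and random data

A *certificate of level $\alpha$* is an algorithm, possibly randomized, whose output satisfies $\Pr(\hat\lambda\ge\lambda)\ge1-\alpha$ for every dataset. Running time counts arithmetic operations and draws from standard distributions. We treat linear programs, eigenvalue problems and monotone equations in one variable as solvable in polynomial time, and we ignore rounding.

Write
$$\gamma(e)=\frac{e^2}{1+e^2},\qquad\phi(e)=\frac e{1+e^2},\qquad\Lambda(q)=\max\Big\{q,\frac{2(1-q)}\nu\Big\}.$$
By *Gaussian-design data* we mean $y_i=x_i^\top\beta_0+\sigma_0\varepsilon_i$ with independent $x_i\sim\mathrm N(0,I_p)$. The errors are iid, independent of $X$, and have a fixed positive continuous density. We normalize them so that $\nu_1E\gamma(\varepsilon_i)=1$, and put $q_0=\nu_1E\gamma(\varepsilon_i)^2$. Since $1/\nu_1\le q_0<1$, we have $\Lambda(q_0)<1$ whenever $\nu>1$.

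By *Student data* we mean the special case with error density $f$. Then $\gamma(\varepsilon_i)\sim\mathrm{Beta}(1/2,\nu/2)$, and $\Lambda(q_0)=q_0=3/(\nu+3)$. All limits are taken as $n\to\infty$.

## 3 The Case of Many Observations

### 3.1 An algorithm which certifies the rate

Let $h(x)$ be the vector of orthonormal Hermite polynomials on $\mathbb R^p$ of total degree at most $k$. It has $\binom{p+k}k$ entries.

**Algorithm 3.1.** The inputs are the data, integers $k$ and $J$, and a tolerance $\eta>0$.

- Reject if $n<Jp$. Otherwise compute a least absolute deviations estimate $\hat\beta$.
- Choose $\hat\sigma>0$ so that $\nu_1n^{-1}\sum_i\gamma(r_i)=1$, and reject if this is impossible. Put $\hat q=\nu_1n^{-1}\sum_i\gamma(r_i)^2$.
- Sort the $r_i$ and divide the indices into $J$ consecutive blocks $I_1,\dots,I_J$ whose sizes differ by at most one.
- Accept if $\hat q\le1-\eta$ and
$$\Big\|\frac1{|I_j|}\sum_{i\in I_j}h(x_i)h(x_i)^\top-I\Big\|_{\rm op}\le\frac1J,\qquad j=1,\dots,J.\tag{3.1}$$
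- Return $\hat\lambda=\Lambda(\hat q)+\eta$ on acceptance and $\hat\lambda=1$ otherwise.

**Theorem 3.1.** *Let $\nu>1$. There is an integer $k=k(\nu)\ge2$, with $k=2$ when $\nu\ge4$, such that for every $\eta\in(0,1)$ the following statements hold for some $J=J(\nu,\eta)$.*

*(i) For every dataset accepted by Algorithm 3.1, the posterior is proper and*
$$\hat q-\eta\le\lambda\le\Lambda(\hat q)+\eta .$$
*Thus the algorithm is a polynomial-time certificate of level $0$.*

*(ii) For Gaussian-design data with $q_0<1-\eta$ and $p^k\log p=o(n)$, the algorithm accepts with probability tending to one, and $\hat q\to q_0$ in probability.*

Part (i) assumes nothing about the origin of the data. Its two bounds differ by $2\eta$ whenever $\hat q\ge2/(\nu+2)$, which holds with high probability for the Student data in part (ii). We obtain $J$, and also $k$ for $\nu<4$, by compactness, and we do not give numerical values for them.

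The sampler itself needs far fewer observations than the certificate does.

**Proposition 3.1.** *Let $\nu>1$ and $p=o(n)$. For Gaussian-design data, $q_0-o_P(1)\le\lambda\le\Lambda(q_0)+o_P(1)$.*

### 3.2 Regular sequences of datasets

Let $\overline{\mathbb R}$ be the one-point compactification of $\mathbb R$, with $\gamma(\infty)=1$ and $\phi(\infty)=0$. Let $N$ denote a standard normal variable. For $k\ge1$, let $\mathcal M_k$ be the set of laws of $(s,\xi)$ on $\overline{\mathbb R}\times\mathbb R$ such that
$$E[\xi^j\mid s]=EN^j\quad(1\le j\le\max\{2,2k-1\}),\qquad E[\xi^{2k}\mid s]\le EN^{2k}.$$
A sequence of datasets with reference residuals $r$ is *regular of order $k$* if it satisfies three conditions.

- **(R1)** $p/n\to0$ and $\|X^\top X/n-I\|_{\rm op}\to0$.
- **(R2)** $\nu_1n^{-1}\sum_i\gamma(r_i)\to1$ and $\nu_1n^{-1}\sum_i\gamma(r_i)^2\to q<1$.
- **(R3)** For all scalars $\tau_n\ge0$ and unit vectors $v_n$, every weak limit point of the empirical law of $(\tau_nr_i,x_i^\top v_n)$ lies in $\mathcal M_k$.

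The variables $(x_i^\top v_n)^2$ are then uniformly integrable under the empirical laws, because their means converge to $E\xi^2=1$.

**Proposition 3.2.** *Let $\nu>1$ and take $k$ from Lemma 3.1. Along a regular sequence of order $k$, the posterior is eventually proper and $q\le\liminf\lambda\le\limsup\lambda\le\Lambda(q)$.*

**Proof of Theorem 3.1.** Suppose that (i) fails for every $J$. Choose an accepted counterexample for each $J$, and pass to a subsequence along which $\hat q$ converges. Condition (R2) holds by construction. Condition (R1) follows from $n\ge Jp$ and from averaging (3.1) over the blocks.

For $j\le2k$ and a unit vector $v$, the function $(x^\top v)^j$ is a product of two polynomials of degree at most $k$. Their Gaussian $L^2$ norms are bounded in terms of $k$. By (3.1), the mean of $(x_i^\top v)^j$ over each block is therefore $EN^j+O(1/J)$. The block mean of its absolute value is $O(1)$.

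Let $g$ be continuous and of bounded variation on $\overline{\mathbb R}$. Since the residuals are sorted, the oscillations of $g(\tau_nr_i)$ over the blocks have a bounded sum. Hence
$$\frac1n\sum_ig(\tau_nr_i)\{(x_i^\top v_n)^j-EN^j\}=O(1/J).$$
We pass to a weak limit by uniform integrability when $j<2k$, and by Fatou's lemma with $g\ge0$ when $j=2k$. This proves (R3), and Proposition 3.2 gives a contradiction.

For (ii), we may take $\beta_0=0$ and $\sigma_0=1$. Positivity of the error density gives
$$E(|\varepsilon-x^\top b|-|\varepsilon|)\ge c\|b\|^2\qquad(\|b\|\le1).$$
By symmetrization and contraction, the empirical version differs from this expectation by $O_P(t\sqrt{p/n})$, uniformly on $\|b\|\le t$. Convexity then gives $\|\hat\beta\|=O_P(\sqrt{p/n})$. Since $\max_i\|x_i\|^2=O_P(p+\log n)$ and $k\ge2$, we obtain $\max_i|x_i^\top\hat\beta|=o_P(1)$. Thus $\hat\sigma\to1$ and $\hat q\to q_0$ in probability.

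For iid $h_1,\dots,h_m\in\mathbb R^d$ with $Eh_1h_1^\top=I$, Rudelson's inequality states that
$$E\Big\|\frac1m\sum_ih_ih_i^\top-I\Big\|_{\rm op}\le C(\Delta+\Delta^2),\qquad\Delta^2=\frac{\log(2d)}m\,E\max_i\|h_i\|^2$$
(Vershynin, 2012, Theorem 5.45). Here $\|h(x)\|^2\le C_k(p+\|x\|^2)^k$, so $\Delta\to0$ when $m$ is proportional to $n$. Conditioning on the errors shows that, for each fixed interval $T$,
$$\Big\|\frac1n\sum_i1(\varepsilon_i\in T)h(x_i)h(x_i)^\top-\Pr(\varepsilon\in T)I\Big\|_{\rm op}=o_P(1).$$
With probability tending to one, each $I_j$ lies between two sets of the form $\{i:\varepsilon_i\in T\}$, with $\Pr(\varepsilon\in T)$ arbitrarily close to $1/J$. The summands are positive semidefinite, so (3.1) follows. $\Box$

**Proof of Proposition 3.1.** Take $r=\varepsilon$. Conditions (R1) and (R2) hold in probability, by the usual b_OPEN_ound on Gaussian sample covariance matrices and the law of large numbers. The sets $\{(\varepsilon,x):\varepsilon\le s,\ x^\top v\le t\}$ have VC dimension $O(p)$. Their empirical probabilities therefore converge uniformly, which gives (R3) for every $k$. Proposition 3.2 now applies. $\Box$

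### 3.3 The convergence rate along regular sequences

The proof uses the three lemmas at the end of this section. Put $z_0=(0,1)$ and $B_\rho=\{z:\|z-z_0\|\le\rho\}$, where $0<\rho<1/2$.

**Proof of Proposition 3.2.** We pass to subsequences freely. In particular, suppose that the empirical law of the $r_i$ converges to the law of a variable $r_*$. Since $q<1$, we have $\Pr(0<|r_*|<\infty)>0$. Consequently,
$$\tau\mapsto\nu_1E\gamma(\tau r_*)\text{ is strictly increasing on }(0,\infty)\text{ and equals }1\text{ at }\tau=1.\tag{3.2}$$

*Step 1: propriety.* Suppose that (2.1) fails infinitely often, at points $(\theta_n,\tau_n)$. If $\theta_n\ne0$, normalize so that $\|\theta_n\|=1$. A limit law in (R3) then has $\Pr(s\ne\xi)\le1/\nu_1$, contrary to Lemma 3.1(i). The case $\theta_n=0$ is also impossible. Indeed, the proportion of nonzero $r_i$ is at least $n^{-1}\sum_i\gamma(2r_i)$, whose limit exceeds $1/\nu_1$.

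*Step 2: descent away from $z_0$.* Let $z\to u\to z'$ be one iteration. We claim that, for each fixed $\rho$,
$$\alpha_n:=\sup_{z\notin B_\rho}\Pr\{U(z')\ge U(z)\mid z\}\to0.\tag{3.3}$$
Take any sequence $z_n=(\theta_n,\tau_n)\notin B_\rho$. By Lemma 3.3,
$$U(z')-U(z_n)\le-\{Q_u(z_n)-\min Q_u\}+o_P(n).$$
It suffices to show that $\{Q_u(z_n)-\min Q_u\}/n$ is bounded away from zero in probability along a subsequence. Write $u_i=G_i/(1+e_i^2)$ with iid $G_i\sim\chi^2_{\nu_1}$, and suppose that $\nu_1n^{-1}\sum_i\gamma(e_i)\to g$. For fixed $t>0$,
$$\{Q_u(z_n)-Q_u(tz_n)\}/n=\log t-(t^2-1)g/2+o_P(1).$$
If $g\ne1$, the limit is positive for some $t$.

Now let $g=1$. If $\|\theta_n\|\to\infty$, then (R3) applied to $e_i/\|\theta_n\|$ gives $g\ge\nu_1\Pr(s\ne\xi)>1$. If $\theta_n\to0$, then (3.2) forces $\tau_n\to1$, contrary to $z_n\notin B_\rho$. We may therefore assume that $\|\theta_n\|\to\delta\in(0,\infty)$.

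Put $\zeta_i=x_i^\top\theta_n$, and let $(s,\delta\xi)$ be a limit of $(\tau_nr_i,\zeta_i)$. Then $E\gamma(s-\delta\xi)=1/\nu_1$. Minimizing over multiples of $\theta_n$ with $\tau_n$ fixed gives
$$Q_u(z_n)-\min Q_u\ge\frac{\{\sum_iG_i\phi(e_i)\zeta_i\}^2}{2\sum_iu_i\zeta_i^2}.$$
The denominator is $O_P(n)$. By Chebyshev's inequality and uniform integrability, $n^{-1}\sum_iG_i\phi(e_i)\zeta_i$ converges in probability to $\nu_1\delta E[\xi\phi(s-\delta\xi)]$. This is nonzero by Lemma 3.1(ii), so (3.3) holds.

Let $F$ vanish on $B_\rho$. In stationarity, $(z,z')$ is exchangeable, and so
$$\langle F,KF\rangle\le2E\big[|F(z)F(z')|\,1\{U(z')\ge U(z)\}\big]\le2\sqrt{\alpha_n}\,\|F\|^2 .$$
Since $K^2\le K$, this yields the operator bound
$$\|1_{B_\rho^c}K\|^2\le2\sqrt{\alpha_n},\quad\text{and in particular}\quad\pi(B_\rho^c)\le2\sqrt{\alpha_n}.\tag{3.4}$$

*Step 3: the upper bound.* Jensen's inequality gives $q\ge1/\nu_1$, so $\Lambda(q)<1$. Fix $\kappa>\Lambda(q)/\{1-\Lambda(q)\}$, and let $\mathcal I(z)$ be the Fisher information of the family $u\mid z$. By Lemma 3.2, there is $\rho$ such that $\nabla^2U>0$ and $\mathcal I\le\kappa\nabla^2U$ on $B_\rho$ for all large $n$.

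Let $F$ be bounded, with mean zero and $\|F\|=1$. Put $H(u)=E[F\mid u]$, so that $KF=E[H\mid z]$. The Cramér–Rao inequality gives
$$(w^\top\nabla KF)^2\le w^\top\mathcal Iw\,\mathrm{Var}(H\mid z)\qquad\text{for all }w.$$
The inequality of Brascamp and Lieb (1976) states that $\mathrm{Var}(G)\le E[\nabla G^\top(\nabla^2U)^{-1}\nabla G]$ for a density proportional to $e^{-U}$ on a convex set where $\nabla^2U>0$. If $a$ is the mean of $KF$ on $B_\rho$, we obtain
$$\int_{B_\rho}(KF-a)^2\,d\pi\le\kappa\,E\,\mathrm{Var}(H\mid z)=\kappa\{\langle F,KF\rangle-\|KF\|^2\}.$$
For large $n$, we have $a^2\le1/\pi(B_\rho)\le2$. By (3.4) applied to $F-a$, the integral over $B_\rho^c$ is at most $6\sqrt{\alpha_n}$. Hence
$$(1+\kappa)K^2-\kappa K\le6\sqrt{\alpha_n}$$
on mean-zero functions. As $\lambda$ lies in the spectrum, $\limsup\lambda\le\kappa/(1+\kappa)$. Letting $\kappa$ decrease gives the upper bound.

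*Step 4: the lower bound.* Put $t=\log\tau$. Given $u$, the variable $\tau^2$ is a multiple of $\chi^2_{n-p}$, so $\mathrm{Var}(t\mid u)=\{1+o(1)\}/(2n)$ uniformly in $u$. In the coordinates $(\beta,t)$, the posterior score for $t$ is $S=n-\nu_1\sum_i\gamma(e_i)$. Integration by parts gives
$$\mathrm{Cov}(t,S)=-1,\qquad ES^2=2\nu_1E\sum_i\phi(e_i)^2 .$$
Since $\phi^2=\gamma-\gamma^2$ and (3.4) holds for every $\rho$, we have $ES^2/n\to2(1-q)$. Therefore
$$\lambda\ge1-\frac{E\,\mathrm{Var}(t\mid u)}{\mathrm{Var}(t)}\ge1-ES^2\cdot E\,\mathrm{Var}(t\mid u)\to q.\qquad\Box$$

The first lemma shows that finitely many moments rule out all other stationary points of the likelihood.

**Lemma 3.1.** *For $\nu>1$, there is $k\ge2$ such that every law in $\mathcal M_k$ has the following properties.*

*(i) $\Pr(s\ne\xi)>1/\nu_1$.*

*(ii) If $\delta>0$ and $E\gamma(s-\delta\xi)=1/\nu_1$, then $E[\xi\phi(s-\delta\xi)]<0$.*

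*If $\nu\ge4$, one can take $k=2$.*

**Proof.** Put $e=s-\delta\xi$ and
$$D=\int_0^1\phi'(s-t\delta\xi)\,dt=\frac{1-se}{(1+s^2)(1+e^2)},$$
with $D=0$ when $s=\infty$. Since $E[\xi\mid s]=0$, we have $-E[\xi\phi(e)]=\delta E[\xi^2D]$.

First let $\nu\ge4$ and $k=2$. For finite $s$, put $V=s^2+\delta^2$ and $Y=1/(1+3V)$. Then $E[e^2\mid s]=V$ and $E[e^4\mid s]\le3V^2$. The Cauchy–Schwarz inequality gives
$$\Pr(e\ne0\mid s)\ge\frac13,\qquad E[\gamma(e)\mid s]\ge\frac{V^2}{V+3V^2}=\frac{1-Y}3 .$$
The outer bounds also hold at $s=\infty$ with $Y=0$. The first proves (i). Under the hypothesis of (ii), the second gives $EY\ge1-3/\nu_1\ge2/5$.

We have $D\ge\min\phi'=-1/8$. We also have
$$\frac1{1+e^2}-\gamma(s)-D=\frac{se-s^2e^2}{(1+s^2)(1+e^2)}\le\frac18,$$
because $(1+s^2)(1+e^2)\ge(1+se)^2\ge8(se-s^2e^2)$. For finite $s$, put $A=1+s^2$ and $B=A+3\delta^2$. Two more uses of the Cauchy–Schwarz inequality give
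$$E\Big[\frac{\xi^2}{1+e^2}\,\Big|\,s\Big]\ge\frac1{E[\xi^2(1+e^2)\mid s]}\ge\frac1B,\qquad\frac1A+\frac1B\ge\frac{(1+\sqrt2)^2}{2A+B}=\frac{(1+\sqrt2)^2Y}{1+2Y}.$$
Since $\gamma(s)=1-1/A$, it follows for every $s$ that
$$E[\xi^2D\mid s]+\frac18\ge\max\Big\{0,\frac{(1+\sqrt2)^2Y}{1+2Y}-1\Big\}\ge\frac54Y-\frac9{25}.$$
The last inequality is clear for $Y\le1/4$. On $[1/4,1]$, it follows from concavity and the values at the endpoints. Thus $E[\xi^2D]\ge1/2-9/25-1/8=3/200>0$.

For general $\nu>1$, suppose that there is a counterexample $(s_k,\xi_k,\delta_k)$ for every $k$. By the method of moments, in any weak limit of $(s_k,\xi_k)$ or $(s_k/\delta_k,\xi_k)$, the second coordinate is standard normal and independent of the first. The two coordinates then differ almost surely, so (i) holds for large $k$.

For the same reason, $\delta_k\to\infty$ would imply $E\gamma(s_k-\delta_k\xi_k)\to1$. We may therefore assume that $\delta_k\to\delta\in[0,\infty)$. By uniform integrability, $E[\xi_k^2D_k]$ converges to $E[\xi^2D]$ under the limit law. This equals $E\phi'(e)$, by Stein's identity if $\delta>0$ and directly if $\delta=0$.

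With $w=1/(1+e^2)$, we have $\phi'(e)=2w^2-w$ and $Ew=\nu/\nu_1$. Hence $E\phi'(e)\ge\nu(\nu-1)/\nu_1^2>0$, which is a contradiction. $\Box$

**Lemma 3.2.** *Let $\nu>0$. Along a regular sequence of order $1$, and at any points $z_n$ with $\|z_n-z_0\|\to0$, we have $\|\nabla U\|=o(n)$ and, in operator norm,*
$$\mathcal I/n=\mathrm{diag}(2(1-q)I_p,\,2q)+o(1),\qquad(\nabla^2U+\mathcal I)/n=\mathrm{diag}(\nu I_p,\,2)+o(1).$$

**Proof.** Take any sequence of unit directions $w=(v,c)$, and put
$$d_i=cr_i-x_i^\top v=(c/\tau)e_i-x_i^\top(v-c\theta/\tau).$$
Direct calculation gives
$$w^\top\nabla U=-\frac{(n-p-1)c}\tau+\nu_1\sum_i\phi(e_i)d_i,\qquad w^\top\mathcal Iw=2\nu_1\sum_i\phi(e_i)^2d_i^2,$$
$$w^\top(\nabla^2U+\mathcal I)w=\frac{(n-p-1)c^2}{\tau^2}+\nu_1\sum_i\frac{d_i^2}{1+e_i^2}.$$
Each summand is a polynomial of degree at most two in $x_i^\top(v-c\theta/\tau)$, with coefficients continuous in $e_i\in\overline{\mathbb R}$. We may thus pass to weak limits by uniform integrability.

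As $n^{-1}\sum_i(x_i^\top\theta)^2\to0$ and $\tau\to1$, the variables $e_i$ and $r_i$ have the same limit. By (R3), the linear terms vanish and the squares are replaced by $\|v\|^2$. Condition (R2) then gives the stated values. $\Box$

The last lemma controls the randomness of one iteration uniformly over datasets and states.

**Lemma 3.3.** *For $\nu,\omega>0$, there is $c>0$ with the following property. Suppose that $(X,y)$ has rank $p+1\le cn$. From any state $z$, one iteration $z\to u\to z'$ satisfies, with probability at least $1-2e^{-cn}$,*
$$Q_u(z')\le\min Q_u+\omega n,\tag{3.5}$$
$$U(\tilde z)-U(z)\le Q_u(\tilde z)-Q_u(z)+\omega n\quad\text{for all }\tilde z.\tag{3.6}$$

**Proof.** Contract the state space by the factor $1/2$ towards the minimizer of $Q_u$. Convexity and a change of variables give
$$E[\exp\{(Q_u(z')-\min Q_u)/2\}\mid u]\le2^{p+1}.$$
Markov's inequality now gives (3.5).

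For (3.6), put $a_i=\{1+e_i(\tilde z)^2\}/\{1+e_i(z)^2\}$ and $\ell(a,G)=(\nu_1/2)\log a-G(a-1)/2$. Then
$$U(\tilde z)-U(z)-Q_u(\tilde z)+Q_u(z)=\sum_i\ell(a_i,G_i),$$
where the variables $G_i=u_i\{1+e_i(z)^2\}$ are iid $\chi^2_{\nu_1}$.

Since $e^\ell$ is a likelihood ratio, $Ee^{\ell(a,G)/2}\le1$. The function $e^{\ell/2}$ extends continuously by zero to $a=0$ and $a=\infty$. It is dominated by the integrable function $CG^{-\nu_1/4}e^{G/4}$. By compactness, we can therefore partition $(0,\infty)$ into $L=L(\nu,\omega)$ intervals $T$, each satisfying
$$E\sup_{a\in T}e^{\ell(a,G)/2}\le e^{\omega/8}.$$

The interval containing $a_i$ is determined by the signs of at most $2L$ affine functions of $\tilde z$. Counting the faces of a hyperplane arrangement shows that at most $\{CLn/(p+1)\}^{p+1}$ assignments of intervals occur. This is at most $e^{\omega n/8}$ when $c$ is small. A union bound and Markov's inequality show that (3.6) fails with probability at most $e^{-\omega n/4}$. $\Box$

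## 4 The Case of Fewer Observations

### 4.1 A computational barrier

Let $\mathsf A$ be a law on $\mathbb R$ with mean zero and variance one. Consider two laws for an $n\times p$ matrix $Z$.

- Under $P_0$, the entries are independent and standard normal.
- Under $P_1$, a uniform unit vector $v$ is drawn first. The rows are then iid, with law $\mathsf A$ along $v$ and an independent standard normal component orthogonal to $v$.

The *planted sparse vector conjecture* concerns $\mathsf A=(1-\varrho)\delta_0+\varrho\,\mathrm N(0,1/\varrho)$ for fixed $\varrho\in(0,1)$. We use the following form. If $p=o(n)$ and $n\le p^{2-\omega}$ for some fixed $\omega>0$, then every polynomial-time test has acceptance probabilities under $P_0$ and $P_1$ that differ by $o(1)$.

This conjecture is unproved. Known polynomial-time methods need $n$ of order about $p^2$ (Barak et al., 2014), and there are matching low-degree lower bounds (Mao and Wein, 2021; Chen and d'Orsi, 2022). The next theorem does not assume the conjecture.

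**Theorem 4.1.** *Let $\nu>0$, $\mathsf A(\{0\})>\nu/\nu_1$ and $p=o(n)$. There are constants $c,\delta>0$ and a randomized map $Z\mapsto(X,y)$, using $O(np)$ operations, with the following properties.*

*(i) Under $P_0$, the law of $(X,y)$ is within $o(1)$ in total variation of the law of Student data.*

*(ii) Under $P_1$, the dataset is almost surely in general position. With probability tending to one, the posterior is proper and*
$$1-\lambda\le1-\lambda_c\le e^{-cn}.$$

*(iii) On the event in (ii), the set $\mathcal C=\{\|\beta-\beta_0\|\le\delta\sigma_0\}$ has posterior probability at most $e^{-n}$. Yet either sampler, started from $\pi(\cdot\mid\mathcal C)$, leaves $\mathcal C$ within $m$ iterations with probability at most $me^{-cn}$.*

**Corollary 4.1.** *Assume the planted sparse vector conjecture. Let $\nu>0$, $p=o(n)$ and $n\le p^{2-\omega}$ for a fixed $\omega>0$. There is $c>0$ such that, for Student data, every polynomial-time certificate of level $\alpha$ satisfies*
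$$\limsup\Pr(\hat\lambda<1-e^{-cn})\le\alpha .$$
*This remains true if the certificate is only required to bound $\lambda_c$, and only for data in general position.*

**Proof.** Choose $\varrho<1/\nu_1$, apply the map in Theorem 4.1, and test whether $\hat\lambda<1-e^{-cn}$. By validity and (ii), this event has probability at most $\alpha+o(1)$ under $P_1$. The conjecture transfers the bound to $P_0$, and (i) transfers it to Student data. $\Box$

For $\nu\ge4$, the exponents in Theorem 3.1 and Corollary 4.1 agree. By Proposition 3.1, the spectral gap tends to $\nu/(\nu+3)$ on both sides of this threshold.

The trace-class property does not remove the barrier. When $\nu>1$, the planted datasets eventually satisfy the condition of Theorem 3.2 of Hamura (2026), so their collapsed operators are trace-class. Under the conjecture, confidence bounds based on polynomially many Monte Carlo draws thus cannot be both uniformly valid and informative in this range.

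**Proof of Theorem 4.1.** We take $\beta_0=0$ and $\sigma_0=1$. The general case follows on replacing $y$ by $X\beta_0+\sigma_0y$.

Draw $\varepsilon$ with iid entries from $f$, and independently draw $g\sim\mathrm N(0,I_n)$. Put $a=n^{-2-1/\nu}$ and $b=n^{-M}$, where the constant $M$ is chosen below. Let $y=\varepsilon$, and obtain $X$ by adding $a(\varepsilon+bg)$ to the first column of $Z$.

The added vector has norm $o_P(1)$. Under $P_0$, conditionally on $(\varepsilon,g)$, it only shifts the mean of a standard Gaussian matrix. This proves (i).

Under $P_1$, we have $v_1\ne0$ almost surely, so the last $p-1$ columns of $Z$ have a joint density. Hence $(X,y)$ has a density and is in general position. For large $n$, we have $n-p>n/\nu_1$, so (2.1) holds. The remaining estimates hold with probability tending to one.

*Step 1: the posterior on $\mathcal C$.* Take $\hat\beta=0$, $\hat\sigma=1$ and $r=\varepsilon$. In a basis containing $v$, one column of $Z$ has iid entries of variance one and the others are independent Gaussian columns. This gives (R1), and (R2) holds with $q=3/(\nu+3)$.

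Given $v$, every unit projection of a row of $Z$ has the form $t\xi+\sqrt{1-t^2}N$ with $\xi\sim\mathsf A$, and it is independent of the error. The VC argument in the proof of Proposition 3.1 gives (R3) with $k=1$. The perturbation of $Z$ does not affect these limits. Thus Lemma 3.2 applies, and the limiting Hessian is positive definite.

Put $t=\log\tau$. The posterior density of $(\beta,t)$ is proportional to $e^{-W}$, where
$$W(\beta,t)=-nt+\frac{\nu_1}2\sum_i\log\{1+e^{2t}(y_i-x_i^\top\beta)^2\}-U(z_0)=U(z)-U(z_0)-(p+1)t .$$
By Taylor's theorem, there are $c_1,C_1,\delta_1>0$ such that, uniformly for $\|\beta\|,|t|\le\delta_1$,
$$c_1(\|\beta\|^2+t^2)-o(1)\le W/n\le C_1(\|\beta\|^2+t^2)+o(1).\tag{4.1}$$
Choose $\delta\le\delta_1$ with $C_1\delta^2\le c_1\delta_1^2/2$. For $\|\beta\|\le\delta$, the values $W(\beta,\pm\delta_1)$ exceed $W(\beta,0)$ by a fixed positive multiple of $n$. Since $W$ is convex in $t$, there is $c_2>0$ such that, uniformly on $\mathcal C$,
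$$\min\{W,\ U-U(z_0)\}/n\ge c_2\big(\|\beta\|^2+\min\{t^2,|t|\}\big)-o(1).\tag{4.2}$$

*Step 2: escape from $\mathcal C$.* Put $\omega_0=c_2\delta^2/4$ and $\mathcal S=\{z\in\mathcal C:U(z)-U(z_0)\le\omega_0n\}$. By (4.1), the set $\mathcal C\setminus\mathcal S$ avoids a fixed neighbourhood of the origin in $(\beta,t)$. Hence (4.2) gives $W\ge c_3n(1+|t|)$ there, for some $c_3>0$. On a smaller fixed neighbourhood of the origin, $W\le c_3n/2$. The volumes of the corresponding balls in $\beta$ differ by a factor $e^{O(p)}$. Therefore
$$\pi(\mathcal C\setminus\mathcal S)\le e^{-c_3n/3}\pi(\mathcal C).$$

Start at $z\in\mathcal S$, and suppose that (3.5) and (3.6) hold with $\omega=\omega_0$. By convexity, $Q_u\le Q_u(z)+\omega_0n$ on the segment from $z$ to $z'$ in the coordinates $(\theta,\tau)$. Thus $U-U(z_0)\le3\omega_0n$ on this segment. By (4.2), the segment cannot meet $\{\|\beta\|=\delta\}$, so $z'\in\mathcal C$. Consequently, in stationarity,
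$$\Pr(z\in\mathcal C,\ z'\notin\mathcal C)\le e^{-c_4n}\pi(\mathcal C)\tag{4.3}$$
for some $c_4>0$. The left side equals $E\,\mathrm{Var}(1_{\mathcal C}\mid u)$. It is the same for the collapsed sampler, because $\mathcal C$ depends only on $\beta$.

*Step 3: the hidden mass.* We compare integrals of the unnormalized density $e^{nt}\prod_i(1+e_i^2)^{-\nu_1/2}$. By (4.2) and $U(z_0)\ge0$, its integral over $\mathcal C$ is at most $e^{o(n)}$.

Put $s=Zv$ and $\beta^\circ=v/(av_1)$. Then
$$y-X\beta^\circ=-\frac s{av_1}-bg .$$
The number $n_1$ of nonzero $s_i$ satisfies $\nu_1n_1+p\le(1-c_5)n$ for some $c_5>0$, since $\mathsf A(\{0\})>\nu/\nu_1$. Also $|v_1|\ge1/n$, and all $|s_i|$, $|g_i|$ and $\|x_i\|$ are at most $n$.

Consider the box defined by $\|\beta-\beta^\circ\|_\infty\le b$ and $0\le t+\log b\le1$. On this box, $|e_i|\le n^C$ when $s_i=0$, and $|e_i|\le n^C/b$ otherwise. The integral over the box is therefore at least
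$$n^{-C'n}\,b^{\,p-n+\nu_1n_1}\ge n^{(c_5M-C')n},$$
where $C$ and $C'$ do not depend on $M$. Choosing $M>C'/c_5$ gives $\pi(\mathcal C)\le e^{-n}$ for large $n$.

Using $1_{\mathcal C}$ as a test function, we obtain $1-\lambda_c\le e^{-c_4n}/\{1-\pi(\mathcal C)\}$ from (4.3). This proves (ii). Stationarity, (4.3) and a union bound over iterations prove (iii). $\Box$

The hidden mass lies at a polynomially large value of $\beta$ and a polynomially small value of $\sigma$. The proof therefore does not cover priors confined to a fixed bounded set.

### 4.2 Implications for heavier tails

For smaller $\nu$, Theorem 4.1 needs a smaller atom at zero. The law $\mathsf A$ can then share more moments with the normal law. Put $S_l=\sum_{j=0}^l\binom{2j}j4^{-j}$, so that $S_0=1$, $S_1=3/2$ and $S_2=15/8$. The following result is proved in Section S1 of the Supplementary Materials.

**Proposition 4.1.** *Suppose that $\nu/\nu_1<1/S_l$. There is a law $\mathsf A$, consisting of an atom at zero and a compactly supported density, which satisfies the hypothesis of Theorem 4.1 and has the following property. If $D=o(p/n^{1/(2l+2)})$, then, uniformly over polynomials $T$ in $Z$ of degree at most $D$,*
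$$|E_{P_1}T-E_{P_0}T|\le o(1)\sqrt{\mathrm{Var}_{P_0}T}.$$

Such a bound is evidence of computational hardness, not a proof of it. Suppose that these testing problems are indeed hard for $n\le p^{2l+2-\omega}$. Then the proof of Corollary 4.1 extends the barrier to $n\le p^{4-\omega}$ for $\nu<2$, and to $n\le p^{6-\omega}$ for $\nu<8/7$, which includes Cauchy errors. We have not determined the exact exponent for $1<\nu<4$, and we have not constructed a certificate for $\nu\le1$.

# Supplementary Materials

## S1 Proof of Proposition 4.1

We use the moment-matching construction of Diakonikolas et al. (2017) and the standard low-degree calculation, as in Mao and Wein (2021).

Let $H_j$ be the orthonormal Hermite polynomials in one variable, and choose $a_0\in(\nu/\nu_1,1/S_l)$. Since $\sum_{j\le2l+1}H_j(0)^2=S_l$, every polynomial $R$ of degree at most $2l+1$ satisfies $R(0)^2\le S_lER(N)^2$. The functional $R\mapsto ER(N)-a_0R(0)$ is therefore strictly positive on nonzero squares of such polynomials. Hence its moments up to order $4l+2$ lie in the interior of the moment cone.

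The moment vectors of compactly supported nonnegative densities form a dense convex subset of that cone, so they include its interior. Choose such a density with the required moments, symmetrize it, and add $a_0\delta_0$. The resulting law $\mathsf A$ matches the normal moments up to order $4l+3$.

Put $j_0=4l+4$ and $A_j=\int H_j\,d\mathsf A$. Then $A_j=0$ for $1\le j<j_0$. Compact support and the identity $H_j(t)=E(t+\mathrm iN)^j/\sqrt{j!}$ give $A_j^2\le C^j$.

Let $Z_i$ be the rows of $Z$. Every polynomial $T$ of degree at most $D$ satisfies $E_{P_1}T=E_{P_0}[TL_D]$, where
$$L_D=E_v\sum_{j_1+\dots+j_n\le D}\ \prod_iA_{j_i}H_{j_i}(Z_i^\top v).$$
For independent uniform unit vectors $v$ and $v'$, orthogonality gives
$$E_{P_0}L_D^2=\sum_{j_1+\dots+j_n\le D}E(v^\top v')^{j_1+\dots+j_n}\prod_iA_{j_i}^2 .$$
A nonzero term of total degree $d$ has at most $d/j_0$ nonzero indices, so there are at most $2^dn^{d/j_0}$ such terms. Moreover, $E|v^\top v'|^d\le(d/p)^{d/2}$. Thus
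$$E_{P_0}(L_D-1)^2\le\sum_{d=j_0}^D\big(2Cn^{1/j_0}\sqrt{D/p}\big)^d=o(1).$$
The Cauchy–Schwarz inequality completes the proof. $\Box$
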